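# SECOND-ORDER NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMAL IMPULSIVE CONTROL WITH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matching necessary and sufficient second-order conditions are proved for impulsive control problems whose vector measure takes values in a product of polyhedral and smooth strongly convex cones. Neither normality nor uniqueness of multipliers is assumed. Sufficiency requires a strengthened Legendre condition and, for the curved factors, strict complementarity at the vertex. For minima in the norm topology, the reference measure may have any structure. For smooth data and finitely many impulses, and under a strengthened Weierstrass condition, the result extends to the weak-star topology, in which impulses can move and split. Some restriction on curved cones is unavoidable: for every nonpolyhedral cone, there are smooth normal linear-quadratic problems for which no curvature term depending only on the measure and the switching function closes the gap.

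**Keywords:** Second-order conditions, optimal impulsive control, abnormal processes, curvature

## 1. INTRODUCTION

This article studies when second-order conditions decide local optimality for a system driven by a vector measure. The problem is

$$
\begin{aligned}
(P)\quad&\text{Minimize } e^0(x(0),x(1))\\
&\text{subject to } dx=f(t,x,u)\,dt+G(t)\,d\mu,\quad t\in[0,1],\\
&\qquad e^1(x(0),x(1))\le0,\quad e^2(x(0),x(1))=0,\quad \mu\in\mathcal M .
\end{aligned}
$$

Here $x\in R^n$, $u\in L_\infty^m$, and $\mathcal M$ is the cone of Borel measures with values in a closed, convex, pointed cone $M\subset R^r$. We assume throughout:

- The map $e=(e^0,e^1,e^2)$, with values in $R^k$, is of class $C^2$.
- The function $f$ is measurable in $t$ and $C^2$ in $(x,u)$. On bounded sets, $f$ and these derivatives are bounded, and are continuous in $(x,u)$ uniformly in $t$.
- The matrix $G$ is Lipschitz continuous.

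For this problem, with $G$ merely continuous, (Arutyunov and Pereira, 2005) gave necessary conditions that remain informative at abnormal processes. They improved (Arutyunov *et al.*, 2003) by adding a curvature term for $\mathcal M$, of the kind introduced in (Kawasaki, 1988). This leaves the question of whether that term captures all the curvature, so that the strengthened conditions become sufficient.

Later higher-order results, such as (Arutyunov *et al.*, 2005; Aronna *et al.*, 2020), are again necessary conditions. Quadratic conditions obtained by reduction to a conventional problem appear in (Dykhta and Samsonyuk, 2000). For conventional controls with finitely many bang and singular arcs, (Aronna *et al.*, 2012) proves sufficiency in the scalar case. The abstract theories of (Bonnans and Shapiro, 2000; Christof and Wachsmuth, 2018) close the gap under regularity hypotheses on the constraint set or on the Hessian. The conditions of (Wachsmuth and Walter, 2026) allow atoms to move, but concern a smooth function of a linear image of a scalar measure, without endpoint constraints. To our knowledge, matching conditions for (P) have not been available.

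We prove three results.

1. For products of polyhedral and round cones, the curvature term closes the gap in the norm topology. Sufficiency requires a Legendre condition (L) and, for round factors, a vertex condition (V). The measure may have infinitely many atoms and a singular continuous part.
2. For the same cones, smooth data and finitely many impulses, the gap also closes in the weak-star topology. The second variation then includes the impulse times. A Weierstrass condition (W) is added, and the multipliers depend on the path along which each jump is completed.
3. A curvature term that is both necessary and sufficient always exists for a natural class of linear-quadratic problems if and only if $M$ is polyhedral.

Several tools are borrowed. The change of variables is that of (Goh, 1966), the quadratic order is that of (Dmitruk, 1977), and the violation function comes from (Levitin *et al.*, 1978). The approximation argument builds on the truncations of (Mignot, 1976), on polyhedricity under finitely many constraints (Wachsmuth, 2019), and on facial reduction (Borwein and Wolkowicz, 1981). Inserted time intervals go back to (Dubovitskii and Milyutin, 1965), and the separation of large and small variations to (Milyutin and Osmolovskii, 1998). Path-dependent multipliers occur at first order in (Dykhta and Samsonyuk, 2000).

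Section 2 contains the definitions and Section 3 the results. Section 4 proves the approximation principle behind sufficiency. Section 5 proves the optimality conditions, and Section 6 treats general nonpolyhedral cones.

## 2. PRELIMINARY DEFINITIONS

Fix a feasible process $(x^*,u^*,\mu^*)$, with all inequality constraints active. A dot denotes the Euclidean product, and $S^+$ is the positive dual of a cone $S$. The constants $c,C>0$ may change from line to line.

**Variations.** Put $w(t)=\mu([0,t])$ and $z=x-Gw$. Then

$$\dot z=F(t,z,u,w):=f(t,z+Gw,u)-\dot Gw,$$

with $z(0)=x(0)$ and $x(1)=z(1)+G(1)w(1)$.

A variation $v=(\xi,\delta u,\delta\mu)$ of $(x^*(0),u^*,\mu^*)$ is *admissible* if $\mu^*+\delta\mu\in\mathcal M$. It is *feasible* if the endpoint constraints also hold. With $y(t)=\delta\mu([0,t])$, set

$$\|v\|^2=|\xi|^2+\int_0^1(|\delta u|^2+|y|^2)\,dt+|y(1)|^2,\qquad \|v\|_\infty=|\xi|+\|\delta u\|_\infty+\sup|y|.$$

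We identify $\delta\mu$ with $(y,y(1))\in Y=L_2^r\times R^r$, and regard $v$ as a point of $X=R^n\times L_2^m\times Y$. The dual of $Y$ is $H^1$, through

$$\langle p,\delta\mu\rangle=\int p\cdot d\delta\mu=p(1)\cdot y(1)-\int_0^1\dot p\cdot y\,dt .$$

Let $\Phi(v)$ be the increment of $e$. Let $K\subset R^k$ consist of the vectors whose cost and inequality components are nonnegative and whose equality components vanish. The *violation* is $J(v)=\operatorname{dist}(\Phi(v),-K)$. For feasible $v$, it is the positive part of the cost increment. Taylor's formula and Gronwall's inequality give

$$\Phi(v)=Av+\tfrac12Q(v)+o(\|v\|^2)\quad\text{as }\|v\|_\infty\to0,\tag{1}$$

where $A$ is linear, $Q$ is quadratic, and both are continuous on $X$.

**Multipliers.** Let $H=\psi\cdot f$ and $l=\lambda\cdot e$. The cone $\Lambda$ consists of all $\lambda\in K^+$ for which some $\psi$ satisfies

$$-\dot\psi=H_x,\qquad(\psi(0),-\psi(1))=l',\qquad H_u=0,$$

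and the switching function $q_\lambda=-G^T\psi$ satisfies $q_\lambda(t)\in M^+$ and $\langle q_\lambda,\mu^*\rangle=0$. Equivalently, $\lambda\in K^+$ and $\lambda\cdot Av\ge0$ for all admissible $v$. In that case $\lambda\cdot Av=\langle q_\lambda,\delta\mu\rangle$, and

$$\Omega_\lambda(v):=\lambda\cdot Q(v)=l''[(\xi,\delta x(1))]^2-\int_0^1H_{(x,u)^2}[(\delta x,\delta u)]^2dt,$$

where $\delta x$ is the linearized state.

Put $h(t,u,w)=-\psi(t)\cdot F(t,z^*(t),u,w)$. Along the process, denote its value by $h^*(t)$ and its Hessian in $(u,w)$ by $R_\lambda(t)$. There we have $h_u=0$ and $h_w=-\dot q_\lambda$. The form $\Omega_\lambda$ differs from $\int R_\lambda[(\delta u,y)]^2dt$ by a sequentially weakly continuous form, because the linearization of $z$ depends compactly on $v$.

Fix $\bar\lambda$ in the relative interior of $\Lambda$. Write $\bar q=q_{\bar\lambda}$ and $D(t)=M\cap\bar q(t)^\perp$. There is $C$ such that

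$$C\bar q(t)-q_\lambda(t)\in M^+\quad\text{for all }t\text{ and all unit }\lambda\in\Lambda.\tag{2}$$

Hence the conditions below do not depend on the choice of $\bar\lambda$.

**Round cones.** A cone $L=\{(m_0,m'):g(m')\le m_0\}$ is *round* if $g$ is convex, positively homogeneous and positive off the origin, and $\Gamma=g^2/2$ is $C^2$ with positive definite Hessian off the origin. The Lorentz cone is an example.

Let $\Gamma^*$ be the conjugate function and $B(a,\theta)=\Gamma(a)-\Gamma(\theta)-\nabla\Gamma(\theta)\cdot(a-\theta)$. Then $c|a-\theta|^2\le B(a,\theta)\le C|a-\theta|^2$. For $0\ne q=(q_0,q')\in L^+$, put $\theta_q=\nabla\Gamma^*(-q'/q_0)$. Then $g(\theta_q)\le1$, and Euler's identity gives

$$q\cdot(1,a)=q_0\Big[B(a,\theta_q)+\big(\tfrac12-\Gamma(a)\big)+\big(\tfrac12-\Gamma(\theta_q)\big)\Big].\tag{3}$$

All three terms are nonnegative when $(1,a)\in L$.

Theorems 1 and 2 assume:

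**(C)** $M$ is a finite product of polyhedral and round cones.

When working in one factor, we use the same letters for the components in that factor. In a round factor, write $\mu^*=(1,\theta)\rho$ with $\rho\ge0$, and let $V=\{t:\bar q(t)=0\}$. Strict complementarity at the vertex is the condition:

**(V)** In each round factor, $V$ lies in the support of the restriction of $\rho$ to $\{g(\theta)<1\}$.

This condition is void for polyhedral $M$. It also holds in a factor whose first coordinate only adds its total mass to the cost, provided a normal multiplier exists, since then $\bar q_0=\bar\lambda^0>0$.

**Critical variations.** Let $\mathcal R=\mathcal M-R_+\mu^*$. A pair $(v,b)$ is *elementary* if $\delta u$ is bounded and

$$\delta\mu=\beta+(0,b)\rho,\qquad\beta\in\mathcal R.$$

There is one function $b\in L_2(\rho)$ for each round factor. It vanishes where $g(\theta)<1$ and satisfies $\nabla\Gamma(\theta)\cdot b=0$. The *critical cone* $\mathcal K$ consists of the elementary pairs with $Av\in-K$. Their *curvature* is

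$$\kappa_\lambda(b)=\sum_{\text{round factors}}\int q_{\lambda,0}\,\Gamma''(\theta)[b]^2\,d\rho .$$

Let $N$ be the space of variations with $\pm\delta\mu\in\mathcal R$. Denote by $\Lambda_a$ the compact set of unit multipliers for which $\Omega_\lambda$ has index at most $k$ on $N$.

**The Legendre condition.** For $s\in[0,1]$, let $E^\pm(s)$ be spanned by the vectors $m\in M$ with

$$\liminf_{t\to s\pm}\frac{\bar q(t)\cdot m}{|t-s|}=0,$$

together with the round factors in which $\bar q(s)=0$. Only sides within $[0,1]$ are considered. The strengthened Legendre condition on $\lambda$ is:

**(L)** For each $s$ and each side of $s$, the form $R_\lambda(t)$ is uniformly positive definite on $R^m\times E^\pm(s)$ for almost all $t$ near $s$ on that side.

## 3. THE MAIN RESULTS

The *norm topology* is given by $|\xi|+\|\delta u\|_\infty+|\delta\mu|([0,1])$.

**Theorem 1.** Assume (C).

(a) Let $c\ge0$. Suppose the cost increment is at least $\frac c2\|v\|^2$ for all feasible $v$ near zero in the norm topology. Then $\Lambda_a\neq\emptyset$ and

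$$\max_{\lambda\in\Lambda_a}\big\{\Omega_\lambda(v)+\kappa_\lambda(b)-c\lambda^0\|v\|^2\big\}\ge0\qquad\forall(v,b)\in\mathcal K.$$

(b) Assume (V). Suppose there are $c>0$ and a nonempty set $\Lambda'$ of unit multipliers satisfying (L) such that

$$\sup_{\lambda\in\Lambda'}\big\{\Omega_\lambda(v)+\kappa_\lambda(b)\big\}\ge c\|v\|^2\qquad\forall(v,b)\in\mathcal K.\tag{4}$$

Then, for some $c'>0$, we have $J(v)\ge c'\|v\|^2$ for all admissible $v$ with $\|v\|_\infty$ small. In particular, the process is a strict local minimizer.

**Corollary.** Assume (C) and (V), and let every element of $\Lambda_a$ be normal and satisfy (L). Then the cost has local quadratic growth of order $\|v\|^2$ on feasible variations if and only if $\Lambda_a\ne\emptyset$ and (4) holds with $\Lambda'=\Lambda_a$ and some $c>0$.

This follows because $\lambda^0$ is bounded away from zero on $\Lambda_a$. Abnormal multipliers of index greater than $k$ are allowed.

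**Remark.** Section 5.1 shows that $\kappa_\lambda(b)=\langle q_\lambda,\nu\rangle$ for an element $\nu$ of the second-order tangent set $O^2_{\mathcal M}(\mu^*,\delta\mu)$. Thus (4) is a strengthened form of the inequality of (Arutyunov and Pereira, 2005). Part (a) is an application of their extremum principle, and the new content is (b).

Condition (L) cannot be omitted. Take $M=R_+$, $\mu^*=\delta_0$, and the cost $\int t^2d\mu-\frac12\int y^2dt+y(1)^2$. Then (4) holds, but moving a mass $m$ to a time $t<m/2$ lowers the cost.

In the norm topology an impulse cannot be displaced. To allow this, assume:

**(S)** $f$ is $C^2$ in all variables, $G$ is $C^3$, $\mu^*$ has finitely many atoms $t_i$, and $u^*$ has one-sided limits $u_i^\pm$ at them.

Fix a closed ball $U$ whose interior contains the closure of the range of $u^*$, and put

$$d=|x(0)-x^*(0)|+\|w-w^*\|_{L_1}+|w(1)-w^*(1)|.$$

The last two terms metrize weak-star convergence on $\mathcal M$. The process is a *weak-star local minimizer* if it is optimal among feasible processes with $u(t)\in U$ and $d+\|u-u^*\|_{L_1}$ small.

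For the interior atoms, choose $\phi_i\in C_c^\infty(0,1)$ with $\phi_i(t_j)=\delta_{ij}$, and put $T_\tau(t)=t+\sum\tau_i\phi_i(t)$. Let $(\hat P)$ be the problem with dynamics

$$\dot z=\dot T_\tau\,F(T_\tau,z,u,w),\qquad\dot\tau=0,$$

free initial value of $\tau$, and reference value $\tau=0$. Its processes are processes of (P) after a change of time. Section 2 and Theorem 1 use only the differential equation for $z$, so they apply to $(\hat P)$, with $\tau$ included in $\xi$.

Write $w_i^-=\mu^*([0,t_i))$ and $w_i^+=\mu^*([0,t_i])$. A *completion* $\gamma$ assigns to each atom a continuous curve $\gamma_i$ from $w_i^-$ to $w_i^+$ with increments in $M$. The Weierstrass condition for $\lambda$ along $\gamma$, with constant $c$, is:

**(W)** For all $u\in U$, almost all $t$, and all $w\in\gamma_i$,

$$h(t,u,w^*(t))-h^*(t)\ge c|u-u^*(t)|^2,$$

$$h(t_i,u,w)-h^*(t_i\pm)\ge c\min_\pm\big(|u-u_i^\pm|^2+|w-w_i^\pm|^2\big).$$

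Only the sign $+$ is used at $t_i=0$, and only $-$ at $t_i=1$.

**Theorem 2.** Assume (C) and (S). All objects below refer to $(\hat P)$.

(a) Let the process be a weak-star local minimizer of (P). For every completion $\gamma$ and every $(v,b)\in\mathcal K$, there is $\lambda\in\Lambda_a$ which satisfies (W) along $\gamma$ with $c=0$, and for which

$$\Omega_\lambda(v)+\kappa_\lambda(b)\ge0.$$

(b) Assume (V). Suppose that, for every completion $\gamma$, (4) holds for some nonempty set $\Lambda'$ of unit multipliers that satisfy (L) and satisfy (W) along $\gamma$ with positive constants. Then the process is a strict weak-star local minimizer of (P), and $J\ge c'd^2$ near it for some $c'>0$.

No uniformity in $\gamma$ is required.

**Remark.** At an isolated impulse, a corner of $\bar q$ can make (L) void in the measure directions. For example, let $M=R_+$ and minimize $\int[(\frac12-t)w+w(1-w)]dt$ subject to $w(1)=1$. Theorem 2(b) applies at $\mu^*=\delta_{1/2}$ with $\Omega=\tau^2$, although $R=-2$. It does not cover impulses along which $h$ is constant, as in orbital transfer problems.

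Now let $M$ be any closed, convex, pointed cone. A *stationary pair* consists of $\mu^*\in\mathcal M$ and a $C^\infty$ function $q$ with values in $M^+$ such that $\langle q,\mu^*\rangle=0$. Its *test problems* are

$$\text{Minimize }\langle q,\mu\rangle+\tfrac12\Omega(\alpha,\mu-\mu^*)\quad\text{over }\alpha\ge0,\ \mu\in\mathcal M,$$

$$\Omega(\alpha,v)=a\|v\|^2+2\alpha\langle p,v\rangle+a'\alpha^2,\qquad a>0,\quad a'\in R,\quad p\in C^\infty .$$

These are instances of (P), with states $w$, $\alpha$ and the running cost. At $(0,\mu^*)$ the multiplier is unique up to scale, is normal, has switching function $q$, and satisfies (L).

Call $\kappa:Y\to[-\infty,+\infty]$ *necessary* for the pair if, in every test problem, local minimality of $(0,\mu^*)$ in the norm topology implies $\Omega+\kappa\ge0$ on $R_+\times Y$. Call it *sufficient* if $\Omega+\kappa\ge c(\alpha^2+\|v\|^2)$ with $c>0$ always implies local minimality. Restriction to a critical cone is expressed by the value $+\infty$.

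**Theorem 3.** Every stationary pair admits a necessary and sufficient $\kappa$ if and only if $M$ is polyhedral.

If $M$ is not polyhedral, there is a stationary pair, with $\mu^*$ of $C^\infty$ density, and a test problem in which $(0,\mu^*)$ is not a local minimizer, although

$$\Omega+\kappa\ge\tfrac12(\alpha^2+\|v\|^2)\quad\text{for every necessary }\kappa.$$

**Remark.** The term $\inf\{\langle q,\nu\rangle:\nu\in O^2_{\mathcal M}(\mu^*,v)\}$ on critical directions is necessary. Hence it is not sufficient for this pair. For round cones, this shows that (V) cannot be omitted from Theorem 1(b).

## 4. AN APPROXIMATION PRINCIPLE

Weak limits of normalized variations need not be measures. The following result approximates them by elementary variations that satisfy the linearized endpoint constraints exactly. It requires no constraint qualification.

**Proposition.** Assume (C) and (V). Let $v_n$ be admissible and $\varepsilon_n\downarrow0$, with

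$$\|v_n\|_\infty\to0,\qquad v_n/\varepsilon_n\rightharpoonup v\text{ in }X,\qquad Av\in-K,\qquad\langle\bar q,\delta\mu_n\rangle=O(\varepsilon_n^2).$$

Along a subsequence, there are functions $b\in L_2(\bar q_0\rho)$, one for each round factor, such that:

(i) $(v,b)$ is a strong limit of elements of $\mathcal K$.

(ii) For each multiplier $\lambda$ satisfying (L), there is $c_\lambda>0$ with

$$2\varepsilon_n^{-2}\lambda\cdot\Phi(v_n)\ge\Omega_\lambda(v)+\kappa_\lambda(b)+c_\lambda\|v_n/\varepsilon_n-v\|^2-o(1).$$

We first attach a family of convex cones $\mathcal D(Z)$ to each factor.

*Polyhedral factor.* Let $m_j$ be generators, and write $\mu^*=\sum m_j\alpha_j$ with $\alpha_j\ge0$. For closed sets $Z_j$ carrying $\alpha_j$, put

$$\mathcal D(Z)=\Big\{\sum m_j\beta_j-a\mu^*:\ \beta_j\ge0\text{ carried by }Z_j,\ a\ge0\Big\}.$$

Its dual consists of the $p\in H^1$ with $p\cdot m_j\ge0$ on $Z_j$ and $p\cdot m_j=0$ $\alpha_j$-a.e.

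*Round factor.* Let $O=[0,1]\setminus V$. By (3), $\theta=\theta_{\bar q}$ holds $\rho$-a.e. on $O$. We use this locally Lipschitz representative and put $\omega=(1,\theta)$. Let $\mathcal B$ be the subspace of $L_2(\bar q_0\rho)$ defined by $\nabla\Gamma(\theta)\cdot b=0$.

For $Z$ relatively closed in $O$ and carrying $\rho|_O$, let $\mathcal D(Z)$ consist of the pairs

$$\big(\omega\beta+\nu-a\mu^*+(0,b)\rho,\ b\big).$$

Here $\beta\ge0$ is carried by $Z$, $\nu$ is $L$-valued and carried by $V$, $a\ge0$, and $b\in\mathcal B\cap L_2(\rho)$ vanishes on $V$.

Its dual consists of the pairs $(p,\chi)\in H^1\times\mathcal B$, with $p=(p_0,p')$, such that:

- $p=0$ on $V$ and $p\cdot\omega\ge0$ on $Z$;
- $\rho$-a.e. on $O$, $p\cdot\omega=0$ and $p'+\bar q_0\chi$ is parallel to $\nabla\Gamma(\theta)$.

To see that $p=0$ on $V$, note that $p\in L^+$ on $V$ and $p\cdot(1,\theta)=0$ $\rho$-a.e. Hence $p=0$ $\rho$-a.e. on $\{g(\theta)<1\}$, and (V) applies.

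Multiplication by $\max(1-\delta/|p|,0)$ preserves this dual cone. As $\delta\downarrow0$, the products converge weakly to $(p,\chi)$. It therefore suffices to test against dual elements with compact support in $O$.

**Lemma 1.** Let $\hat p\in H^1$, acting on the measure component, be nonnegative on $\mathcal D(Z)$. Then there is $Z'\subset Z$ such that

$$\operatorname{cl}\mathcal D(Z)\cap\hat p^\perp=\operatorname{cl}\mathcal D(Z').$$

*Proof.* In the polyhedral case, put $Z'_j=Z_j\cap\{\hat p\cdot m_j=0\}$. The inclusion $\supset$ is immediate.

Subdivide the space into finitely many simplicial cones forming a fan, with each cone on one side of every hyperplane $m_j^\perp$. Each vector is then $p=\sum_a c_a(p)a$, where $a$ runs over the unit generators of the rays. The coefficients are nonnegative and Lipschitz, and vanish except on the rays of one cone. Define

$$\Pi_\delta p=\sum_a\max(c_a(p)-\delta,0)\,a .$$

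These maps are uniformly Lipschitz and converge uniformly to the identity. The numbers $a\cdot m_j$ that occur have a common weak sign. Therefore

$$p\cdot m_j=0\ \Rightarrow\ \Pi_\delta p\cdot m_j=0,\qquad p\cdot m_j>-c\delta\ \Rightarrow\ \Pi_\delta p\cdot m_j\ge0,$$

where $c$ is the least nonzero $|a\cdot m_j|$.

Let $p\in\mathcal D(Z')^+$. The compact set $Z_j\cap\{p\cdot m_j\le-c\delta\}$ misses $Z'_j$, so $\hat p\cdot m_j$ has a positive lower bound on it. Hence $\Pi_\delta\circ p+C\hat p\in\mathcal D(Z)^+$ for large $C$. Thus $\Pi_\delta\circ p$ is nonnegative on $\operatorname{cl}\mathcal D(Z)\cap\hat p^\perp$, and so is its weak limit $p$. The bipolar theorem gives the inclusion $\subset$.

In the round case, put $Z'=Z\cap\{\hat p\cdot\omega=0\}$, and take $(p,\chi)\in\mathcal D(Z')^+$ with compact support in $O$. Let $r_\delta$ be the truncation of $p\cdot\omega$ to $[-\delta,\delta]$, and put $p_\delta=p-(r_\delta,0)$. The same compactness argument gives $(p_\delta+C\hat p,\chi)\in\mathcal D(Z)^+$. Since $p_\delta\rightharpoonup p$, we conclude as before. ∎

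**Lemma 2.** Let $\mathcal D$ be the product of $R^n\times L_\infty^m$ and one cone $\mathcal D(Z)$ for each factor. Every $(v,b)\in\operatorname{cl}\mathcal D$ is a limit of points $(v^j,b^j)\in\mathcal D$ with $Av^j=Av$.

*Proof.* We use induction on the dimension of the convex cone $A\mathcal D$.

Suppose $Av$ is in its relative interior. Then some polytope in $\mathcal D$ is mapped onto a relative neighborhood of $Av$. Any approximating sequence can be corrected by convex combinations with points of this polytope, with weights tending to zero.

Otherwise, some linear functional is nonnegative and not identically zero on $A\mathcal D$, and vanishes at $Av$. Compose it with $A$. Each component of the result is nonnegative on its factor of $\mathcal D$ and vanishes at the corresponding component of $v$. Lemma 1 places $(v,b)$ in the closure of a product $\mathcal D'\subset\mathcal D$ on which the functional vanishes. Thus $\dim A\mathcal D'<\dim A\mathcal D$. ∎

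*Proof of the Proposition.* Write $\mu_n=\mu^*+\delta\mu_n$. Since $M$ is pointed, these measures are bounded and converge weak-star to $\mu^*$.

*Step 1: assertion (i).* In a polyhedral factor, $v$ belongs to $\operatorname{cl}\mathcal D(Z)$ with all $Z_j=[0,1]$, by convexity.

In a round factor, write $\mu_n=(1,\theta_n)\rho_n$ and put $b_n=(\theta_n-\theta)/\varepsilon_n$ on $O$. Formula (3) gives

$$\int\bar q_0|b_n|^2d\rho_n\le C,\qquad\int\bar q_0|\nabla\Gamma(\theta)\cdot b_n|\,d\rho_n\le C\varepsilon_n .$$

For the second bound, use $\bar q_0\nabla\Gamma(\theta)\cdot(a-\theta)=-\bar q\cdot(1,a)+\bar q_0(1-2\Gamma(\theta))$.

By the Cauchy–Schwarz inequality, a subsequence of $b_n\rho_n$ converges weak-star, locally in $O$, to $b\rho$ with $b\in\mathcal B$. For $(p,\chi)\in\mathcal D(O)^+$ with compact support in $O$,

$$\langle p,\delta\mu_n\rangle/\varepsilon_n\ge\int p'\cdot b_n\,d\rho_n\ \longrightarrow\ -\int\bar q_0\,\chi\cdot b\,d\rho .$$

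Hence this component of $(v,b)$ lies in $\operatorname{cl}\mathcal D(O)$. Lemma 2 proves (i).

*Step 2: the curvature.* We show that, for all $\lambda\in\Lambda$,

$$\liminf2\varepsilon_n^{-2}\langle q_\lambda,\mu_n\rangle\ge\kappa_\lambda(b).\tag{5}$$

By considering $\lambda+\delta\bar\lambda$ and letting $\delta\downarrow0$, we may assume that $\lambda$ is relatively interior. Then $q=q_\lambda$ has the same sets $V$ and $D(t)$ as $\bar q$. Polyhedral factors contribute nonnegatively.

In a round factor, let $\pi=-q'/q_0$. Take a Lipschitz function $\varphi$ with compact support in $O\cap\{\pi\ne0\}$. Formula (3) and Fenchel's inequality at $\pi+\varepsilon\varphi$ give, uniformly in $t$ and $(1,a)\in L$,

$$q\cdot(1,a)\ge\varepsilon\,p\cdot(1,a)-\tfrac12\varepsilon^2q_0(\Gamma^*)''(\pi)[\varphi]^2-o(\varepsilon^2),\qquad p=q_0(-\varphi\cdot\theta_q,\varphi).$$

The vector $p(t)$ annihilates $D(t)$. Hence $\langle p,\mu^*\rangle=0$, and $\langle p,\delta\mu\rangle=\int q_0\varphi\cdot b\,d\rho$ on $\mathcal K$. By (i), this identity also holds for the limit $(v,b)$. Integrating against $\rho_n$, we bound the contribution of the factor to (5) from below by

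$$\int q_0\big(2\varphi\cdot b-\Gamma''(\theta)^{-1}[\varphi]^2\big)d\rho .$$

Taking the supremum over $\varphi$ proves (5).

*Step 3: the Legendre term.* Let $v_n'=v_n/\varepsilon_n-v$, with components $\delta u_n'$ and $y_n'$. Its finite-dimensional components tend to zero, and

$$\Omega_\lambda(v_n/\varepsilon_n)=\Omega_\lambda(v)+\int R_\lambda[(\delta u'_n,y'_n)]^2dt+o(1).$$

Fix $s$ and a short interval $I$ to its right. The left side is analogous.

In a polyhedral factor, let $P$ be the orthogonal projection with kernel $E^+(s)$. Each generator outside $E^+(s)$ satisfies $\bar q(t)\cdot m_j\ge c(t-s)$ on $I$. Therefore $P\mu^*=0$ on $I$, and

$$\int_I(t-s)\,d|P\mu_n|=O(\varepsilon_n^2).$$

It follows that $Py_n$ differs from a constant by $O(\varepsilon_n^2)$ in $L_1(I)$, and by $o(1)$ uniformly. The difference is thus $o(\varepsilon_n)$ in $L_2(I)$. Hence $Py_n'\to0$ in $L_2(I)$.

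In a round factor with $s\in V$, the space $E^+(s)$ contains the whole factor. If $s\notin V$, its part in the factor is $\{0\}$ or $R\omega(s)$. In the first case, (3) gives $\bar q(t)\cdot m\ge c(t-s)|m|$ for $m\in L$ and $t\in I$, and the preceding argument applies. In the second case, Step 1 shows that $y_n-\omega y_{n,0}$ has variation $O(\varepsilon_n)$ on $I$. So $y'_n-\omega y'_{n,0}\to0$ in $L_2(I)$.

After shortening $I$, (L) remains valid with $\omega(t)$ in place of $\omega(s)$. A finite partition of $[0,1]$ now gives

$$\int R_\lambda[(\delta u'_n,y'_n)]^2dt\ge c_\lambda\|v_n'\|^2-o(1).$$

Together with (1) and (5), this proves (ii). ∎

## 5. PROOF OF THE OPTIMALITY CONDITIONS

### 5.1 Theorem 1(a)

We use the following case of (Arutyunov and Pereira, 2005, Theorem 3), proved in (Arutyunov and Pereira, 2006).

*Let $N_0$ be a finite-dimensional space and $S=R_+^l\times N_0$. Let $\varphi$ be a $C^2$ map into $R^k$, with $\varphi(0)=0$, whose components are a cost, inequality constraints and equality constraints as in (P). Suppose $0$ is a local minimizer on $S$. If $a\in S$ and $\varphi'(0)a\in-K$, there is a unit $\lambda\in K^+$ such that $\lambda\cdot\varphi'(0)\ge0$ on $S$, the form $\lambda\cdot\varphi''(0)$ has index at most $k$ on $N_0$, and $\lambda\cdot\varphi''(0)[a]^2\ge0$.*

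This is their theorem with the set $\{0\}$ of second-order tangents. The inequality is then linear in $\lambda$, so no convex hull is needed.

Fix $(v,b)\in\mathcal K$ and $\zeta\in(0,\frac12)$. In each round factor, put

$$k_\zeta=\frac1{1-\zeta}\sup_{0<s\le\zeta}\frac{2B(\theta+sb,\theta)}{s^2},\qquad\nu_\zeta=(k_\zeta,0)\rho .$$

By dominated convergence, $\nu_\zeta\to\nu=(\Gamma''(\theta)[b]^2,0)\rho$ in norm as $\zeta\downarrow0$. Where $b\neq0$, the inequality $g\le\frac12+\Gamma$ gives $g(\theta+sb)\le1+B(\theta+sb,\theta)$. Hence, for small $\varepsilon\ge0$,

$$\mu_\varepsilon=(1-\zeta)\mu^*+\varepsilon(0,b)\rho+\tfrac12\varepsilon^2\nu_\zeta\in\mathcal M.\tag{6}$$

Take finitely many admissible variations $v_j$ and a finite-dimensional $N_0\subset N$. The variations

$$\varepsilon v+\tfrac12\varepsilon^2(0,0,\nu_\zeta)+\sum\alpha_jv_j+v',\qquad\varepsilon,\alpha_j\ge0,\quad v'\in N_0,\tag{7}$$

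are admissible for small parameters, because $\zeta\mu^*$ absorbs all terms not included in (6).

Subtract $\frac c2\|\cdot\|^2$ from the cost, and apply the quoted result in the direction of $\varepsilon$. The resulting sets of multipliers are compact and nonempty, and decrease as the finite families grow. A point of their intersection lies in $\Lambda_a$ and satisfies

$$\Omega_\lambda(v)+\langle q_\lambda,\nu_\zeta\rangle\ge c\lambda^0\|v\|^2.$$

Let $\zeta\downarrow0$ and use the compactness of $\Lambda_a$. ∎

### 5.2 Theorem 1(b)

Suppose the conclusion fails. Then there are admissible $v_n$ with $\|v_n\|_\infty\to0$, $\varepsilon_n=\|v_n\|>0$ and $J(v_n)=o(\varepsilon_n^2)$. Thus $\lambda\cdot\Phi(v_n)\le o(\varepsilon_n^2)$ for every multiplier. By (1), a subsequence satisfies the hypotheses of the Proposition. For $\lambda\in\Lambda'$, we obtain

$$\Omega_\lambda(v)+\kappa_\lambda(b)+c_\lambda(1-\|v\|^2)\le0.$$

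By (2) and assertion (i), inequality (4) extends to $(v,b)$. This is a contradiction if $v\neq0$. If $v=0$, the contradiction follows from $\kappa_\lambda\ge0$ and $c_\lambda>0$. ∎

### 5.3 Theorem 2(a)

We enlarge the family (7) for $(\hat P)$. At finitely many instants $s_j$, insert time intervals of lengths $\sigma_j\ge0$, on which $u$ and $w$ are constant and $u\in U$. On the original intervals, let physical time run at speed $\dot T_\tau-\sum\sigma_j$, so that the total time remains 1.

At an arbitrary instant, use the perturbed value $w(s_j)$ on the inserted interval. At $t_i$, also allow any finite ordered set of points $w_j\in\gamma_i$. For these, use the perturbed value $w(t_i-)$ plus the following increment:

- In a factor with no term $b(t_i)\neq0$, use $(1-\zeta)(w_j-w_i^-)$.
- In any other factor, the jump spans an extreme ray, so $w_j-w_i^-$ is a multiple of it. Use the same multiple of $\mu_\varepsilon(\{t_i\})$.

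By (6), all increments of $w$ remain in $M$. The endpoint map is $C^2$ in the parameters, and zero is a local minimizer.

Let $h_t=-\psi\cdot F_t$ along the process, and define the continuous function

$$E(s)=\int_0^1h^*dt+\int_0^1(t-1_{t>s})\,h_t\,dt .$$

The derivative of $\lambda\cdot\Phi$ with respect to $\sigma_j$ is $h(s_j,u,w)-E(s_j)$, evaluated at the unperturbed inserted values. The compactness argument of Section 5.1, including the limit $\zeta\downarrow0$, gives $\lambda\in\Lambda_a$ with $\Omega_\lambda(v)+\kappa_\lambda(b)\ge0$ and

$$h(s,u,w^*(s))\ge E(s),\qquad h(t_i,u,w)\ge E(t_i)$$

for all $s$, all $u\in U$ and all $w\in\gamma_i$.

In particular, $h^*\ge E$ a.e. Since $\int E=\int h^*$, equality holds a.e. This is (W) with $c=0$. ∎

### 5.4 Theorem 2(b)

Suppose the conclusion fails. Then there are processes distinct from the reference one, with $\mu_n\in\mathcal M$ and $u_n(t)\in U$, such that $d_n+\|u_n-u^*\|_{L_1}\to0$ and $J\le d_n^2/n$.

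*Step 1: centering the impulses.* Fix $\ell\in\operatorname{int}M^+$, so that $|m|\le C\,\ell\cdot m$ on $M$. Choose $\tau_n\to0$ so that, after the time change, $\ell\cdot w_n$ crosses the level $\ell\cdot(w_i^-+w_i^+)/2$ at each interior $t_i$.

We obtain variations $v_n$ of $(\hat P)$ with $0<\varepsilon_n=\|v_n\|\to0$. Since $w^*$ has bounded variation, $d_n\le C\varepsilon_n$. Thus $J(v_n)=o(\varepsilon_n^2)$.

Fill the jumps of $w_n$ by segments, and parametrize the resulting curves by $\ell\cdot w$. They are uniformly Lipschitz. A convergent subsequence determines a completion $\gamma$. Let $\Lambda'$ be the corresponding set of multipliers.

By monotonicity, $y_n\to0$ uniformly away from the atoms. Hence there are $\eta_n\to0$, with $\eta_n\ge\varepsilon_n$, and intervals $I_{n,i}$ around $t_i$ of length at most $\eta_n$, such that:

- $|y_n|\le\eta_n$ outside the relative interiors of these intervals;
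- on $I_{n,i}$, $w_n$ is within $\eta_n$ of $\gamma_i$, and $(u^*,w^*)$ is within $\eta_n$ of its respective one-sided limit.

*Step 2: removing large variations.* Put $s_n=|\delta u_n|+|y_n|$. The layers $\{a^2\le s_n<a^{1/3}\}$ with $a=\eta_n^{6^{-j}}$, $j\ge1$, are disjoint. By letting the number of layers grow slowly, we find $a_n\to0$ such that $a_n\ge\eta_n^{1/6}$ and

$$\int_{\{a_n^2\le s_n<a_n^{1/3}\}}s_n^2\,dt=o(\varepsilon_n^2).\tag{8}$$

Within $I_{n,i}$, define

$$S_i^+=\{t\ge t_i:\ell\cdot(w_i^+-w_n)>a_n\},\qquad S_i^-=\{t<t_i:\ell\cdot(w_n-w_i^-)>a_n\}.$$

These are intervals adjacent to $t_i$, possibly empty. Let $S$ be the union of all of them and of $\{|\delta u_n|>a_n\}$. On $S$ we have $s_n\ge ca_n$, so

$$|S|\le C\varepsilon_n^2/a_n^2\le C\varepsilon_n^{5/3}.$$

Define $\tilde v_n$ by setting $\delta u=0$ on $S$, and by moving the mass of $\mu_n$ on the closure of $S_i^-\cup S_i^+$ to $t_i$. This variation is admissible and leaves $(u_n,w_n)$ unchanged a.e. off $S$. With $\sigma_n=\int_Ss_n^2dt$,

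$$\|\tilde v_n\|_\infty\le Ca_n,\qquad\varepsilon_n^2-\sigma_n\le\|\tilde v_n\|^2\le C\varepsilon_n^2.\tag{9}$$

*Step 3: comparing the two variations.* The corresponding trajectories $z$ differ by $O(|S|)$, and both are within $O(\varepsilon_n)$ of $z^*$. So $\Phi(v_n)-\Phi(\tilde v_n)=o(\varepsilon_n)$. Pairing their difference with $\psi$ gives, for every multiplier,

$$\lambda\cdot\big(\Phi(v_n)-\Phi(\tilde v_n)\big)=\int_S\big[h(t,u_n,w_n)-h(t,u^*,\tilde w_n)\big]dt+O(\varepsilon_n|S|).\tag{10}$$

We claim that the integrand is at least $-Cs_n^2$. Since $h_u=0$ along the process, only the change of $w$ needs attention.

On $S_i^+$, put $m=\tilde w_n-w_n\in M$. Taylor's formula expresses this change as $\dot q_\lambda(t_i+)\cdot m+O(s_n^2)$. The vector $\dot q_\lambda(t_i+)$ is nonnegative on $D(t_i)$, because $q_\lambda(t)\in M^+$ and $q_\lambda(t_i)$ annihilates $D(t_i)$. By (3) in round factors, and by expansion in generators in polyhedral factors,

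$$\operatorname{dist}(m,D(t_i))^2\le C|m|\,\bar q(t_i)\cdot m\le C\big(\langle\bar q,\mu_n\rangle+|S|\big)\le C\varepsilon_n.$$

Since $s_n^2\ge c\varepsilon_n^{1/3}$ on $S$, the claim follows on $S_i^+$. The argument on $S_i^-$ is symmetric.

Applying the claim to $\bar\lambda$ and using (1), we get $\langle\bar q,\delta\tilde\mu_n\rangle=O(\varepsilon_n^2)$. Also $J(\tilde v_n)=o(\varepsilon_n)$. Hence the Proposition applies to a subsequence of $\tilde v_n$.

Now let $\lambda\in\Lambda'$. By (W), the integrand in (10) is at least $cs_n^2-Ca_n$. On $S_i^\pm$, this uses the centering, which keeps $w_n$ away from the opposite end of an interior jump. Where $s_n\ge a_n^{1/3}$, this bound is at least $cs_n^2/2$. The rest of $S$ contributes at least $-o(\varepsilon_n^2)$, by the claim and (8). Therefore

$$0\ge\Omega_\lambda(v)+\kappa_\lambda(b)+c_\lambda\|\tilde v_n/\varepsilon_n-v\|^2+c\,\sigma_n/\varepsilon_n^2-o(1).$$

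If $v\neq0$, this contradicts (4), as in Section 5.2. If $v=0$, it contradicts (9). ∎

## 6. NONPOLYHEDRAL CONES

We prove Theorem 3. If $M$ is polyhedral, take $\kappa=0$ on $\mathcal R\cap q^\perp$ and $\kappa=+\infty$ elsewhere. It is clearly necessary, and it is sufficient by Theorem 1(b).

Now let $M$ be nonpolyhedral. We work in its linear span. There, the dual cone $\mathcal C$ is pointed and nonpolyhedral, and has nonempty interior.

**Lemma 3.** There are unit vectors $x_k\to\xi$, unit vectors $\omega_k,\omega'_k\in M$, bounded vectors $n_k\in\mathcal C\cap\omega_k^\perp$, and numbers $r_k>0$ such that:

- $\mathcal C\cap\omega_k'^\perp=R_+x_k$;
- $\mathcal C$ contains the closed ball with center $n_k+r_k\omega_k$ and radius $r_k$;
- the numbers $d_k=\operatorname{dist}(x_k,\mathcal C\cap\omega_k^\perp)$ and $a_k=x_k\cdot\omega_k$ satisfy $0<d_k\to0$ and $a_k/d_k\to0$.

*Proof.* By Straszewicz's theorem, $\mathcal C$ has infinitely many exposed rays. Choose unit generators $\xi_k\to\xi$ of such rays, with $\xi_k\ne\xi$. By extremality, $2\xi_k-\xi\notin\mathcal C$.

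Take an interior point $z$ within $1/k$ of $\xi_k$ such that $2z-\xi\notin\mathcal C$. Take a closed ball about $z$, of radius $r_k<1/k$, in the interior of $\mathcal C$. Translate it in the direction $z-\xi$ until it first touches the boundary, at a point $n_k$ with inner unit normal $\omega_k$.

Then $n_k\to\xi$ and $\omega_k\cdot(z-\xi)<0$, so $\omega_k\cdot\xi>0$. Along a subsequence, $\omega_k\to\omega$ with $\omega\cdot\xi=0$. For each $p\in\mathcal C\cap\omega_k^\perp$,

$$0<\xi\cdot\omega_k\le(\xi-p)\cdot(\omega_k-\omega).$$

This proves the last assertion with $\xi$ in place of $x_k$. By continuity, it persists for $x_k=\xi_j$ with $j$ large enough, depending on $k$. Let $\omega'_k$ expose this ray. ∎

*The variations.* Pass to a subsequence, indexed by $k\ge2$, such that $d_k$, $a_k/d_k$ and $|x_k-\xi|$ are at most $4^{-k}$. Put $t_k=2^{-k}$. The windows $W_k=\{|t-t_k|\le4d_k^2\}$ are disjoint.

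Let $f_k$ be the projection of $x_k$ onto $\mathcal C\cap\omega_k^\perp$, and put $g_k=(f_k-x_k)/d_k^2$. Then $|g_k|=1/d_k$ and $g_k\cdot x_k=-1$. By duality,

$$g_k\in\operatorname{cl}(M-R_+\omega_k),\qquad-g_k-x_k\in\operatorname{cl}(M-R_+\omega'_k).$$

Approximate these two vectors within $1/k$ by $b_k-N_k\omega_k$ and $b'_k-N_k\omega'_k$, where $b_k,b'_k\in M$ and $N_k\ge0$.

Choose smooth probability densities $\beta_k,\beta'_k,\beta''_k$ with disjoint supports. The density $\beta'_k$ is supported within $d_k^2/2$ of $t_k-3d_k^2$, and the other two within $d_k^2/2$ of $t_k$. Put

$$\nu_k=\big[(b'_k-N_k\omega'_k)\beta'_k-N_k\omega_k\beta_k+b_k\beta''_k\big]dt .$$

If the densities are sufficiently concentrated, $\nu_k$ differs from $(-g_k-x_k)\delta_{t_k-3d_k^2}+g_k\delta_{t_k}$ by $o(1)$ in $Y$. Hence

$$\nu_k\rightharpoonup-\xi\delta_0,\qquad\|\nu_k\|^2\to5.\tag{11}$$

*The stationary pair.* Let $\varphi_k$ equal 1 for $|t-t_k|\le d_k^2/2$, vanish for $|t-t_k|\ge d_k^2$, and be affine in between. Take smooth nonnegative functions $\chi_k,\tilde\chi_k$ supported in $\{|t-t_k|<2d_k^2\}$, such that:

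- $\chi_k=1$ on $\operatorname{supp}\beta_k$ and $\chi_k=0$ on $\operatorname{supp}\beta''_k$;
- $\tilde\chi_k=1$ on $\operatorname{supp}\varphi_k$.

Define

$$s_k=S_k\chi_k+\sigma_k\tilde\chi_k,\qquad q=\sum s_kn_k,\qquad\mu^*=\sum m_k(\omega_k\beta_k+\omega'_k\beta'_k)\,dt .$$

Set $\eta=1/128$ and $\varepsilon_1=1$. For each $k$, choose the positive constants in the following order.

1. Choose $S_k$, and then $m_k\le\eta2^{-k}\min(r_kS_k,\varepsilon_{k-1})$.
2. Choose $\alpha_k\le1/k$ with $\alpha_kN_k\le m_k$ and $\alpha_k|\nu_k|([0,1])\le1/k$.
3. Choose $\sigma_k$ with $\sigma_k\,n_k\cdot b_k\le\alpha_k/k$.
4. Choose $\varepsilon_k\le\min(\varepsilon_{k-1}/2,r_k\sigma_k)$ with $\sqrt{\varepsilon_k}\,\|\varphi_k/(r_ks_k)\|_{H^1}\le2^{-k}$.

Take $S_k,m_k,\sigma_k$ small enough that the $k$-th terms of both series have $C^k$ norm at most $2^{-k}$. Then $(\mu^*,q)$ is a smooth stationary pair, and

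$$\mu^*+\alpha_k\nu_k\in\mathcal M,\qquad\langle q,\nu_k\rangle\le\alpha_k/k.\tag{12}$$

*A dual estimate.* Let $\bar x(t)$ equal $x_k$ on $W_k$, be affine between consecutive windows and constant to the right of $W_2$, and satisfy $\bar x(0)=\xi$. This function belongs to $H^1$ and has values in $\mathcal C$. For $\varepsilon_k<\varepsilon\le\varepsilon_{k-1}$, define

$$p_\varepsilon=\bar x+\varphi_k(f_k-x_k)+\sum_{j<k}\varphi_j\Big(\frac{\varepsilon}{r_js_j}-a_j\Big)\omega_j .$$

Since $\|\dot\varphi_k\|_{L_2}=2/d_k$, these functions are bounded in $H^1$. As $\varepsilon\downarrow0$, they converge weakly to $p=\bar x-\sum a_j\varphi_j\omega_j$, and $p(0)=\xi$.

We claim that $q+\varepsilon p_\varepsilon\in\mathcal C$ everywhere. Outside the supports of the $\varphi_j$ with $j<k$, both terms lie in $\mathcal C$. On such a support, the sum is a convex combination of $s_jn_j+\varepsilon x_j\in\mathcal C$ and

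$$s_j\big[n_j+\vartheta(x_j-a_j\omega_j)+\vartheta^2\omega_j/r_j\big],\qquad\vartheta=\varepsilon/s_j\le r_j .$$

The bracket lies in the ball of Lemma 3, because $x_j-a_j\omega_j$ is orthogonal to $\omega_j$ and has norm at most 1. This proves the claim.

Furthermore,

$$\langle p_\varepsilon,\mu^*\rangle\le\sum_{j<k}\frac{\varepsilon m_j}{r_jS_j}+\sum_{j>k}m_j\le\eta\varepsilon .$$

Integrating $q+\varepsilon p_\varepsilon$ against any $\mu\in\mathcal M$ therefore gives

$$\langle q,\mu\rangle\ge-\varepsilon\langle p_\varepsilon,\mu-\mu^*\rangle-\eta\varepsilon^2.\tag{13}$$

*A lower bound for every necessary $\kappa$.* Fix $v\in Y$, $s>0$ and $b>s\langle p,v\rangle+\eta s^2$. For $\tilde v\in Y$ with smooth $L_2$ component, consider the test problem with

$$\Omega(\alpha,\delta\mu)=a\|\delta\mu-\alpha\tilde v\|^2+2b\alpha^2.$$

Its cost is nonnegative when $\alpha=0$. For small $\alpha>0$, (13) with $\varepsilon=s\alpha$ bounds the cost from below by

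$$\alpha^2\big(b-s\langle p_\varepsilon,\tilde v\rangle-\eta s^2-Cs^2/a\big).$$

Fix $a$ large. Then $(0,\mu^*)$ is a local minimizer for all such $\tilde v$ near $v$. Necessity, applied at $(1,v)$, gives $\kappa(v)\ge-2b-a\|v-\tilde v\|^2$. Letting $\tilde v\to v$ and decreasing $b$, we obtain

$$\kappa(v)\ge-2s\langle p,v\rangle-2\eta s^2\qquad\forall s\ge0,\tag{14}$$

where the case $s=0$ follows by a limit.

*The final test problem.* Choose a smooth $\tilde p$ within $1/16$ of $p$ in the dual norm of $Y$, and put

$$\Omega(\alpha,v)=\|v\|^2+8\alpha\langle\tilde p,v\rangle+\alpha^2 .$$

By (14) with $s=4\alpha$, every necessary $\kappa$ satisfies

$$\Omega+\kappa\ge\|v\|^2+\tfrac34\alpha^2-\tfrac12\alpha\|v\|\ge\tfrac12(\alpha^2+\|v\|^2).$$

However, the feasible points $(\alpha_k,\mu^*+\alpha_k\nu_k)$ converge to $(0,\mu^*)$ in the norm topology. By (11) and (12), the upper limit of their costs divided by $\alpha_k^2$ is at most

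$$\tfrac12(5+1)-4+\tfrac{\sqrt5}{4}<0 .$$

Thus $(0,\mu^*)$ is not a local minimizer, and no necessary $\kappa$ is sufficient. ∎
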